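# A Sharp Spectral-Norm Threshold for the Worst-Case Dimension of Approximate Symmetry-Based Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear symmetry-based methods encode the $n$ states of an environment so that each of its $k$ actions becomes a matrix. An exact encoding can require $n-1$ latent dimensions. We determine how far this can be lowered, in the worst case, when the matrices have spectral norm at most $r$ and the one-step error may be $\varepsilon$ times the least distance between codes. For fixed $r$ and a fixed number $k\ge3$ of reversible actions, the answer changes at $r=\sqrt{k-1}$. Above this value, every finite environment has a model of dimension $O(\varepsilon^{-\alpha}\log n)$, where $\alpha=\log(k-1)/\log(r/\sqrt{k-1})$. At this value, $e^{O(1/\varepsilon)}\log n$ dimensions suffice. Below it, some environments need $\Omega(n)$ dimensions for a small constant $\varepsilon$. When $k-1$ is a prime congruent to 1 modulo 4, Ramanujan Cayley graphs match the two upper bounds until the exact dimension is reached: the first up to a constant factor, and the second, for small $\varepsilon$, up to the constant in the exponent. Without reversibility the threshold is $\sqrt k$.

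## 1 Introduction

Linear Symmetry-Based Disentanglement (LSBD) asks for an encoder under which the actions of an agent are linear (Higgins et al., 2018). Some methods make the action matrices orthogonal (Quessard et al., 2020), whereas Dang-Nhu et al. (2026) only bound their entries. The latter prove, under assumptions on the actions, that their A-VAE and GMA-VAE models recover the group decomposition and a disentangled representation as the loss vanishes. They size the disentangled latent space by the least dimension of a faithful representation (their Appendix E), which can be almost the number of states.

Their analysis suggests that fewer dimensions could be enough. It involves the one-step error $\varepsilon$, the least distance $\delta$ between two codes, and the largest spectral norm $r$ of an action matrix. Their clustering argument needs only $\delta>2\varepsilon(1+\sum_{i=0}^M r^i)$ for a fixed integer $M$, so the ratio $\varepsilon/\delta$ does not have to vanish. We ask how many latent dimensions are needed to reach a given ratio with a given $r$.

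We obtain the following results for finite environments, with $k$ and $r$ fixed.

- For $k\ge3$ reversible actions and $r\ge\sqrt{k-1}$, we construct models of any fixed accuracy in $O(\log n)$ dimensions.
- We show that the value $\sqrt{k-1}$ cannot be lowered. The corresponding value for $k\ge2$ arbitrary actions is $\sqrt k$. A sharp threshold also occurs in an environment that satisfies all three assumptions of Dang-Nhu et al.
- For reversible expanding environments, we prove lower bounds below, at and above the threshold. On the Ramanujan environments of Lubotzky et al. (1988) they match the construction jointly in $n$ and $\varepsilon$.
- On these environments we determine the best A-VAE action loss above the threshold up to a constant factor, and show that compressed models cannot predict far ahead.

## 2 Preliminaries

An *environment* is a set $\mathcal W$ of $n\ge4$ states, acted on by a finite group $G$ generated by a set $\mathcal G$ of $k$ available actions. It is *reversible* if $\mathcal G$ is closed under inverses. States are fully observed, so an encoder is an arbitrary map $f:\mathcal W\to\mathbb R^d$. Expectations over states and actions are uniform, and logarithms are natural.

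**Definition 1.** Let $r\ge1$ and $0<\varepsilon\le1$. An *$(r,\varepsilon)$-model* of dimension $d$ is an encoder $f$ together with real $d\times d$ matrices $(A_g)_{g\in\mathcal G}$ such that:

1. $\|A_g\|_{\rm op}\le r$ for all $g\in\mathcal G$;
2. $\|f(w)-f(w')\|\ge1$ for all $w\ne w'$;
3. $\|A_gf(w)-f(gw)\|\le\varepsilon$ for all $g\in\mathcal G$ and $w\in\mathcal W$.

The least dimension of such a model is denoted $d^*(r,\varepsilon)$.

Condition 2 normalizes $\delta$. As in A-VAE, the matrices need not be invertible. Our general lower bounds use only a weaker form of condition 3:
$$\mathbb E_w\|A_gf(w)-f(gw)\|^2\le\varepsilon^2\qquad\text{for all }g\in\mathcal G.\tag{1}$$

Without condition 1 the question degenerates. Take an injection $\phi:\mathcal W\to\mathbb Z$ and set $f(w)=(\phi(w),(\tau\phi(gw))_{g\in\mathcal G})$ and $A_gz=(z_g/\tau,0,\dots,0)$. The dimension is $k+1$, and the error tends to zero with $\tau$.

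Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on $k$, on $r$ and on the expansion parameter $\beta$ introduced below. They do not depend on $n$, $d$ or $\varepsilon$ unless $\varepsilon$ is said to be fixed. Appendix A states the published results that we use.

## 3 Related Work

The closest lower bounds concern approximate representations. Moore and Russell (2010) show that a group with no small nontrivial representation has no good nontrivial approximate representation of small dimension. Gowers and Hatami (2017) show that approximate unitary representations are close to exact ones. These works test products over the whole group, with matrices that are unitary, contractive or unitary on average. For a few generators, the analogous obstruction is that a spectral gap forces subspaces to expand (Lubotzky and Zelmanov, 2008; Li et al., 2022). Our lower bound at $r=1$ is essentially this argument. To our knowledge, the threshold in $r$ and the rates at and above it are new.

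On the constructive side, a one-hot code linearizes any finite system in $n$ dimensions; see Kuang et al. (2026) for a recent use in world models. Cuchiero et al. (2020) reduce the dimension of state-affine systems by random projection, under a contraction hypothesis. Our encoder borrows two older ideas. One is to describe a state by the outcomes of future action sequences (Rivest and Schapire, 1994; Littman et al., 2001). The other is to weight an orbit geometrically so that the dynamics become a shift (Rota, 1960).

The test function in our lower bound is inspired by spectral proofs of growth for graphs (Kahale, 1995) and manifolds (Li and Wang, 2001). Here it must be applied to matrices that do not commute and that satisfy the relevant inequalities only approximately.

## 4 Methods

The argument has three steps.

1. We build a small model by storing discounted codes of future states.
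2. We show that expansion limits how unevenly any small model can distribute its variance.
3. We deduce how many states such a model can distinguish.

### 4.1 (Step 1) Build a look-ahead code

Assign to each state a unit vector $\phi(w)\in\mathbb R^m$, with pairwise distances at least 1 and $m=O(\log n)$. The encoder stores $r^{-t}\phi(vw)$ for every action sequence $v$ of length $t\le T$. An action shifts this table and multiplies entries by at most $r$. Only the deepest level is mispredicted. If there are about $b^T$ sequences of length $T$, the squared error is about $(b/r^2)^T$, which tends to zero when $r>\sqrt b$. At $r=\sqrt b$ we taper the weights instead.

**Theorem 1.** *Let $b=k$, or $b=k-1$ if the environment is reversible, and suppose $b\ge2$. Put $m=\lceil8\log n\rceil$. Then*
$$d^*(r,\varepsilon)\le 4bm\,(\sqrt2/\varepsilon)^{\alpha}\quad\text{for }r>\sqrt b,\qquad\text{where }\alpha=\frac{\log b}{\log(r/\sqrt b)},$$
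*and $d^*(\sqrt b,\varepsilon)\le4m\,b^{\sqrt6/\varepsilon}$.*

The proof is in Appendix B. For fixed $k$ and $M$, the margin condition of Dang-Nhu et al. can therefore always be met in $O(\log n)$ dimensions.

Their tanh parametrization changes only the constant. For an integer $u>r$, replace $f$ by $u^{-1/2}(f,\dots,f)$ and $A_g$ by the $u\times u$ block matrix whose blocks all equal $A_g/u$. This preserves Definition 1 and puts every entry in $(-1,1)$.

### 4.2 (Step 2) Bound the variance spectrum

#### 4.2.1 Assumptions

Let $H$ be the space of real functions on $\mathcal W$ with mean zero, with inner product $\mathbb E_w[\varphi(w)\varphi'(w)]$. Each $g\in G$ defines an orthogonal operator $(U_g\varphi)(w)=\varphi(gw)$. For an operator $Z$ on $H$, write
$$Z^g=U_gZU_g^\top,\qquad \Phi Z=\mathbb E_{g\in\mathcal G}\,Z^g,\qquad \bar Z=\mathbb E_{g\in G}\,Z^g.$$

**Assumption 1.** Every nonzero $G$-invariant subspace of $H$ has dimension at least $D$.

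In particular, an exact model needs at least $D$ dimensions.

**Assumption 2.** The environment is reversible, and $\|\Phi Z\|_F\le\lambda\|Z\|_F$ whenever $\bar Z=0$, where
$$\lambda=\frac{2}{\beta+1/\beta}\qquad\text{for some }\beta>1.$$

The Ramanujan value $\lambda=2\sqrt{k-1}/k$ corresponds to $\beta=\sqrt{k-1}$, the same number that appeared in Step 1.

#### 4.2.2 Spectrum

Let $s_1^2\ge\dots\ge s_d^2$ be the eigenvalues of the covariance matrix of $f(w)$. For $r\ge\beta$, define
$$\theta=\frac{\log\beta}{\log r}\in(0,1],\qquad h(u)=\begin{cases}u^{-1/\theta}&\text{if }r>\beta,\\ u^{-1}\log(e/u)&\text{if }r=\beta.\end{cases}$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $r\ge\beta$. There are $c,C>0$, depending only on $r$ and $\beta$, with the following property. If $d\le cD$, all $\|A_g\|_{\rm op}\le r$, and (1) holds for some $\varepsilon>0$, then*
$$s_i^2\le C\,\frac{\varepsilon^2}{d}\,h(i/d)\qquad(1\le i\le d).$$

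Thus a direction can carry much more variance than the error only if it is accompanied by many weaker directions, as in the look-ahead code. The proof is in Appendix C.

### 4.3 (Step 3) Count the distinguishable states

Separated codes can be decoded after a little Gaussian noise is added. Theorem 2 bounds the information that survives this noise, which gives the following result (Appendix D).

**Theorem 3.** *Under Assumptions 1 and 2, every $(r,\varepsilon)$-model satisfies the bounds below, even if condition 3 is weakened to (1). The constant $c>0$ depends only on $r$ and $\beta$.*

*(a) If $r<\beta$, then*
$$d\ge\frac{D}{1-\lambda}\Big(\frac{2}{r+1/r}-\lambda-7\varepsilon\Big).$$

*(b) If $r=\beta$ and $\varepsilon\le c$, then $d\ge\min\{cD,\ e^{c/\varepsilon}\log n\}$.*

*(c) If $r>\beta$, then $d\ge c\min\{D,\ \varepsilon^{-2\log\beta/\log(r/\beta)}\log n\}$.*

## 5 Results

### 5.1 Ramanujan environments

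Fix a prime $p\equiv1\pmod4$, and let $q\equiv1\pmod{4p}$ be prime. Let $G=\mathrm{PSL}_2(\mathbb F_q)$ act on $\mathcal W=G$ by left multiplication, with the $k=p+1$ generators of Lubotzky et al. (1988). Here $n=q(q^2-1)/2$, and the least exact dimension lies between $(q-1)/2$ and $q+1$.

**Theorem 4.** *In these environments the following bounds hold, with constants depending only on $p$ and $r$.*

*(a) If $1\le r<\sqrt p$ and $\varepsilon\le c$, then $d^*(r,\varepsilon)\asymp q$.*

*(b) If $r=\sqrt p$ and $\varepsilon\le c$, then*
$$\min\{cq,\ e^{c/\varepsilon}\log n\}\le d^*(r,\varepsilon)\le\min\{q+1,\ e^{C/\varepsilon}\log n\}.$$

*(c) If $r>\sqrt p$, then for all $0<\varepsilon\le1$,*
$$d^*(r,\varepsilon)\asymp\min\{q,\ \varepsilon^{-\alpha}\log n\},\qquad\alpha=\frac{\log p}{\log(r/\sqrt p)}.$$

Above the threshold, the better of the exact representation and the look-ahead code is therefore optimal up to a constant factor. The theorems and propositions of this section are proved in Appendix E.

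### 5.2 Other action sets

Let $n$ be even and $\mathcal W=\{1,\dots,n\}$. We view a perfect matching as an involution, and consider three random environments.

| | Available actions | $b$ |
|---|---|---|
| (i) | $k\ge3$ independent uniform perfect matchings | $k-1$ |
| (ii) | $k\ge2$ independent uniform permutations | $k$ |
| (iii) | $\{x,y,xy\}$, with $x$ a uniform permutation and $y$ an independent uniform perfect matching | $2$ |

**Theorem 5.** *In each case $d^*(r,\varepsilon)=O(\log n)$ for fixed $r\ge\sqrt b$ and fixed $\varepsilon$. For each $1\le r<\sqrt b$ there is $c>0$ such that $d^*(r,c)\ge cn$ with probability tending to 1.*

Together with Theorem 1, cases (i) and (ii) locate the worst-case threshold at $\sqrt{k-1}$ for reversible actions and at $\sqrt k$ in general.

Case (iii) satisfies all three assumptions of Dang-Nhu et al., with a single factor and $M=1$. Indeed, the identities $xy=x\cdot y$ and $x=(xy)\cdot y$ relate every pair of actions through a third one.

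### 5.3 The A-VAE loss

A-VAE decodes from $f(w)+\sigma N$, where $N$ is standard Gaussian and $\sigma$ is fixed. Let $\mathcal L^*(d)$ be the infimum of the action loss $\mathbb E_{w,g}\|A_gf(w)-f(gw)\|^2$ in dimension $d$, subject to two constraints: all $\|A_g\|_{\rm op}\le r$, and some decoder recovers $w$ with probability at least $3/4$.

**Proposition 1.** *In the Ramanujan environments, if $r>\sqrt p$ and $C\log n\le d\le cq$, then*
$$\mathcal L^*(d)\asymp\sigma^2\log n\,\Big(\frac{\log n}{d}\Big)^{2/\alpha}.$$

A small action loss with reliable decoding therefore does not show that a representation of $G$ has been learned. For large $q$ both are attainable in dimensions where $G$ has only trivial representations.

### 5.4 Disentanglement

Suppose $\mathcal W=\mathcal W_1\times\dots\times\mathcal W_K$ is a product of environments, and each action moves one factor. Let $d_i^*$ be the least dimension for factor $i$.

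Concatenate optimal encoders of the factors, and let each action be the identity outside its own block. This is an $(r,\varepsilon)$-model with the masked form of GMA-VAE, and block $i$ depends only on $w_i$. Conversely, freezing all other factors turns any model of the product into a model of factor $i$. Hence, with or without masks,
$$\max_i d_i^*\le d^*\le\sum_i d_i^*.$$
For fixed $K$, our bounds thus carry over to disentangled models of products, with the threshold set by the individual factors.

### 5.5 Long-term prediction

**Proposition 2.** *Suppose Assumptions 1 and 2 hold. Let $f:\mathcal W\to\mathbb R^d$ be any encoder and $v$ a uniform sequence of $t$ actions. For any affine maps $B_v$,*
$$\mathbb E_{v,w}\|B_vf(w)-f(vw)\|^2\ge\Big(1-\lambda^t\sqrt d-\frac dD\Big)\,\mathbb E_w\|f(w)-\mathbb Ef\|^2.$$

When $d\ll D$, affine prediction is barely better than a constant guess after $O(\log d)$ steps. In these environments, one-step accuracy can be had in logarithmic dimension, while long-term accuracy needs order $D$ dimensions.

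## 6 Conclusion

For one-step accuracy with a fixed number of actions, the exact representation dimension can be replaced by $O(\log n)$ in all finite environments precisely when the allowed spectral norm reaches $\sqrt{k-1}$ for reversible actions, or $\sqrt k$ in general.

These are worst-case results about which models exist, and they do not say which models training finds. They also give no saving on the benchmarks of Dang-Nhu et al., whose exact dimensions are already small. We have proved the matching dependence on $\varepsilon$ only for reversible actions with $k=p+1$, and the constant in the critical exponent remains undetermined.

## References

- H. Araki and S. Yamagami. An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.* 81, 1981.
- R. Bhatia. *Matrix Analysis*. Springer, 1997.
- C. Bordenave and B. Collins. Eigenvalues of random lifts and polynomials of random permutation matrices. *Ann. of Math.* 190, 2019. arXiv:1801.00876.
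- T. Cover and J. Thomas. *Elements of Information Theory*. Wiley, 2006.
- C. Cuchiero, L. Gonon, L. Grigoryeva, J.-P. Ortega and J. Teichmann. Discrete-time signatures and randomness in reservoir computing. arXiv:2010.14615, 2020.
- B. Dang-Nhu, L. Annabi and S. Argentieri. Disentangled representation learning through unsupervised symmetry group discovery. *ICLR*, 2026.
- G. Davidoff, P. Sarnak and A. Valette. *Elementary Number Theory, Group Theory and Ramanujan Graphs*. Cambridge University Press, 2003.
- W. T. Gowers and O. Hatami. Inverse and stability theorems for approximate representations of finite groups. *Sb. Math.* 208, 2017.
- U. Haagerup. An example of a non nuclear C\*-algebra which has the metric approximation property. *Invent. Math.* 50, 1979.
- I. Higgins et al. Towards a definition of disentangled representations. arXiv:1812.02230, 2018.
- N. Kahale. Eigenvalues and expansion of regular graphs. *J. ACM* 42, 1995.
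- H. Kesten. Symmetric random walks on groups. *Trans. AMS* 92, 1959.
- Y. Kuang, Y. Dagade, Q. Le Lidec, L. Maes, R. Balestriero and Y. LeCun. LpWM: A case for sparse representations in world models. arXiv:2608.22764, 2026.
- P. Li and J. Wang. Complete manifolds with positive spectrum. *J. Differential Geom.* 58, 2001.
- Y. Li, Y. Qiao, A. Wigderson, Y. Wigderson and C. Zhang. On linear-algebraic notions of expansion. arXiv:2212.13154, 2022.
- M. Littman, R. Sutton and S. Singh. Predictive representations of state. *NeurIPS*, 2001.
- A. Lubotzky, R. Phillips and P. Sarnak. Ramanujan graphs. *Combinatorica* 8, 1988.
- A. Lubotzky and E. Zelmanov. Dimension expanders. *J. Algebra* 319, 2008.
- C. Moore and A. Russell. Approximate representations and approximate homomorphisms. arXiv:1009.6230, 2010.
- R. Quessard, T. Barrett and W. Clements. Learning disentangled representations and group structure of dynamical environments. *NeurIPS*, 2020.
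- R. Rivest and R. Schapire. Diversity-based inference of finite automata. *J. ACM* 41, 1994.
- G.-C. Rota. On models for linear operators. *Comm. Pure Appl. Math.* 13, 1960.

## A Mathematical Background

**Matrices.** We write $\langle Y,Z\rangle=\operatorname{tr}(Y^\top Z)$. For symmetric $Z$, we write $|Z|=(Z^2)^{1/2}$, and $\|Z\|_\gamma$ is the $\ell_\gamma$ norm of its eigenvalues. If $Y,Z\succeq0$, then $\langle Y,Z\rangle\ge0$.

A function $\psi$ is *operator monotone* if $0\preceq Y\preceq Z$ implies $\psi(Y)\preceq\psi(Z)$. The functions $x/(1+x)$ and $x^\theta$ for $0<\theta\le1$ are operator monotone (Bhatia, 1997, Chapter V), and so is their composition. For linear maps $B,B'$ between the same Euclidean spaces, Araki and Yamagami (1981) give
$$\|(BB^\top)^{1/2}-(B'B'^\top)^{1/2}\|_F\le\sqrt2\,\|B-B'\|_F.\tag{2}$$

**Information.** Let $z=f(w)+\sigma N$. The Gaussian maximum-entropy bound gives
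$$I(w;z)\le\tfrac12\sum_i\log(1+s_i^2/\sigma^2).\tag{3}$$
If $w$ can be recovered from $z$ with probability at least $3/4$, then Fano's inequality and $n\ge4$ give
$$I(w;z)\ge\tfrac34\log n-\log2\ge\tfrac14\log n.\tag{4}$$
See Cover and Thomas (2006) for both.

**Ramanujan graphs.** For $p,q$ as in Section 5.1, Lubotzky et al. (1988) construct a symmetric generating set of $p+1$ elements of $\mathrm{PSL}_2(\mathbb F_q)$. On functions of mean zero, the adjacency operator of its Cayley graph has norm at most $2\sqrt p$. By a theorem of Frobenius, every nontrivial representation of this group has dimension at least $(q-1)/2$ (see Davidoff et al., 2003).

**Random permutations.** Let $\Gamma$ be a free product of finitely many copies of $\mathbb Z$ and $\mathbb Z/2\mathbb Z$. Send their generators to independent uniform permutations and perfect matchings, respectively, of $n$ points. A fixed element of the group algebra then acts, by conjugation, on the $n\times n$ matrices orthogonal to the identity and to the all-ones matrix. The norm of this action converges in probability to the norm of the element on $\ell^2(\Gamma)$ (Bordenave and Collins, 2019, Theorems 4 and 5 of the arXiv version).

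We need two such limits. The average of $k\ge3$ free involutions has norm $2\sqrt{k-1}/k$ (Kesten, 1959). The $t$-th power of the average of $k$ free generators, without their inverses, has norm at most $(t+1)k^{-t/2}$ (Haagerup, 1979).

## B Proof of Theorem 1

**The index set.** Let $\mathcal T$ be the set of words in $\mathcal G$, let $|v|$ be the length of $v$, and let $v*g$ be $v$ with $g$ appended. When $b=k-1$, keep only the words with no adjacent inverse letters, and cancel if appending creates such a pair. Let $N_t$ be the number of words of length $t$. We use only the following properties:

- each $v\in\mathcal T$ acts as a permutation of $\mathcal W$, and $(v*g)w=v(gw)$;
- the map $v\mapsto v*g$ is injective, and $|v*g|\le|v|+1$;
- $b^t\le N_t\le2b^t$.

**The base code.** By Hoeffding's inequality, an open ball of radius 1 about a point of $\{\pm m^{-1/2}\}^m$ contains at most a fraction $e^{-m/8}\le1/n$ of that cube. A greedy choice therefore gives unit vectors $\phi(w)$, $w\in\mathcal W$, at pairwise distance at least 1.

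**The model.** Given weights $a_0\ge\dots\ge a_T>a_{T+1}=0$, define for $|v|\le T$
$$f(w)_v=a_{|v|}\,\phi(vw),\qquad (A_gz)_v=\begin{cases}\min\{r,\ a_{|v|}/a_{|v*g|}\}\;z_{v*g}&\text{if }|v*g|\le T,\\0&\text{otherwise.}\end{cases}$$
The dimension is $m\sum_{t\le T}N_t\le4mb^T$. Since $v\mapsto v*g$ is injective, $\|A_g\|_{\rm op}\le r$.

Block $v$ of $f(gw)-A_gf(w)$ equals $(a_{|v|}-ra_{|v*g|})_+\,\phi(vgw)$. As the weights decrease, we obtain, for $w'\ne w$,
$$\|f(gw)-A_gf(w)\|^2\le2\sum_{t\le T}b^t(a_t-ra_{t+1})_+^2,\qquad \|f(w)-f(w')\|^2\ge\sum_{t\le T}b^ta_t^2.$$

**Case $r>\sqrt b$.** Take $a_t=r^{-t}$ for $t\le T$, with $T=\lceil\log(\sqrt2/\varepsilon)/\log(r/\sqrt b)\rceil$. The squared error is at most $2(b/r^2)^T\le\varepsilon^2$, the separation is at least 1, and $b^T\le b(\sqrt2/\varepsilon)^\alpha$.

**Case $r=\sqrt b$.** Take $a_t=(T+1-t)b^{-t/2}$ and $T=\lfloor\sqrt6/\varepsilon\rfloor$. The squared error is at most $2(T+1)$, and the squared separation is at least $(T+1)^3/3$. After rescaling $f$ to separation 1, the error is at most $\sqrt6/(T+1)\le\varepsilon$. ∎

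## C Proof of Theorem 2

### C.1 Three inequalities

**Proposition 3.** *Under Assumptions 1 and 2, for operators $Y,Z\succeq0$ on $H$ and $t\ge1$,*
$$\langle Y,\Phi^tZ\rangle\le\lambda^t\|Y\|_F\|Z\|_F+(1-\lambda^t)\,\frac{\operatorname{tr}Y\operatorname{tr}Z}{D}.$$

*Proof.* The eigenspaces of $\bar Z\succeq0$ are $G$-invariant, so each eigenvalue has multiplicity at least $D$. Hence $\|\bar Z\|_{\rm op}\le\operatorname{tr}Z/D$ and $\|\bar Z\|_F\le\operatorname{tr}Z/\sqrt D$. The same holds for $Y$.

The map $Z\mapsto\bar Z$ is an orthogonal projection. It commutes with $\Phi$, and $\Phi$ fixes its range pointwise. Therefore
$$\langle Y,\Phi^tZ\rangle\le\|\bar Y\|_F\|\bar Z\|_F+\lambda^t\|Y-\bar Y\|_F\|Z-\bar Z\|_F\le(1-\lambda^t)\|\bar Y\|_F\|\bar Z\|_F+\lambda^t\|Y\|_F\|Z\|_F,$$
where the last step is Cauchy–Schwarz. ∎

Define $F:\mathbb R^d\to H$ by $(Fu)(w)=\langle u,f(w)-\mathbb Ef\rangle$, and put $X=(FF^\top)^{1/2}$. Since $F^\top F$ is the covariance matrix, the nonzero eigenvalues of $X$ are the nonzero $s_i$.

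The coordinates of $f(gw)-A_gf(w)$, once centred, are the columns of $U_gF-FA_g^\top$. So (1) gives $\|U_gF-FA_g^\top\|_F\le\varepsilon$. Set $Y_g=(FA_g^\top A_gF^\top)^{1/2}$, which has rank at most $d$. Operator monotonicity of the square root and (2) give
$$0\preceq Y_g\preceq rX,\qquad\|X^g-Y_g\|_F\le\sqrt2\,\varepsilon.\tag{5}$$
In a reversible environment we also set $Y'_g=(Y_{g^{-1}})^g$, so that
$$0\preceq Y'_g\preceq rX^g,\qquad\|X-Y'_g\|_F\le\sqrt2\,\varepsilon.\tag{6}$$

**Proposition 4.** *Suppose the environment is reversible. Let $\psi:[0,\infty)\to[0,\infty)$ be operator monotone, and put*
$$Z=\psi(X),\quad Z_\pm=\psi(r^{\pm1}X),\quad\Delta_g=|\psi(X^g)-\psi(Y_g)|,\quad\Delta'_g=|\psi(X/r)-\psi(Y'_g/r)|.$$
*Then*
$$\|Z\|_F^2+\langle Z_+,Z_-\rangle\le\langle Z_++Z_-,\Phi Z\rangle+E,$$
*where $E=\max_{g\in\mathcal G}\big(\langle\Delta_g,Z^g\rangle+\langle\Delta'_g,Z_+\rangle+\langle\Delta_g,\Delta'_g\rangle\big)$.*

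*Proof.* By (5) and (6),
$$Z^g\preceq\psi(Y_g)+\Delta_g\preceq Z_++\Delta_g,\qquad Z_-\preceq\psi(Y'_g/r)+\Delta'_g\preceq Z^g+\Delta'_g.$$
Thus $\langle Z_+-Z^g+\Delta_g,\ Z^g-Z_-+\Delta'_g\rangle\ge0$. Expand this product, discard the nonpositive terms $-\langle\Delta_g,Z_-\rangle$ and $-\langle Z^g,\Delta'_g\rangle$, and average over $g$. ∎

**Proposition 5.** *Let $0<\theta\le1$ and $\gamma=2/(2-\theta)$. Suppose $|\psi(x)-\psi(y)|\le|x-y|^\theta$ for all $x,y\ge0$. Let $P,Q\succeq0$ have rank at most $d$, with $\|P-Q\|_F\le\eta$, and put $\Delta=|\psi(P)-\psi(Q)|$. If $R\succeq0$ is a function of $P$, then*
$$\|\Delta\|_F^2\le(2d)^{1-\theta}\eta^{2\theta},\qquad\langle\Delta,R\rangle\le\eta^\theta\|R\|_\gamma.$$

*Proof.* The sum $V$ of the ranges of $P$ and $Q$ has dimension at most $2d$. It is invariant under both operators, and $\Delta$ vanishes on $V^\perp$. Choose an orthonormal basis $(u_i)$ of $V$ with $Pu_i=x_iu_i$. The numbers $e_i=\|(x_iI-Q)u_i\|$ satisfy $\sum e_i^2\le\eta^2$.

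Let $\mu_i$ be the spectral measure of $Q$ at $u_i$. By Jensen's inequality,
$$\|\Delta u_i\|^2=\int|\psi(x_i)-\psi(y)|^2\,d\mu_i(y)\le\Big(\int|x_i-y|^2\,d\mu_i(y)\Big)^\theta=e_i^{2\theta}.$$
Hence $\|\Delta\|_F^2\le\sum e_i^{2\theta}$. Writing $Ru_i=R_iu_i$, we also get $\langle\Delta,R\rangle\le\sum R_ie_i^\theta$. Hölder's inequality gives both claims. ∎

### C.2 Proof of the spectral bound

Put $\Lambda_i=d^{1-\theta}$ if $\theta<1$, and $\Lambda_i=\log(ed/i)$ if $\theta=1$. Up to the value of $C$, the theorem is equivalent to
$$i\,s_i^{2\theta}\le C\varepsilon^{2\theta}\Lambda_i.\tag{7}$$

**Normalization.** Given $i$, choose $j\in[i,d]$ maximizing $js_j^{2\theta}$. Since $\Lambda_j\le\Lambda_i$, it suffices to prove (7) at $j$, and we may assume $s_j>0$. Rescale $f$ and $\varepsilon$ together so that $s_j=1$. Then $s_\ell^\theta\le\sqrt{j/\ell}$ for all $\ell\ge j$, and we must show $j\le C\varepsilon^{2\theta}\Lambda_j$.

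**The test function.** Take
$$\psi(x)=\Big(\frac{x}{1+x}\Big)^\theta.$$
It is operator monotone and satisfies the hypothesis of Proposition 5. Moreover $\psi(rx)\le r^\theta\psi(x)=\beta\psi(x)$.

Let $S=Z_++Z_-$, so that $\operatorname{tr}S\le(1+\beta)\operatorname{tr}Z$. Combine Propositions 3 and 4 with the inequality $\lambda\|S\|_F\|Z\|_F\le\|Z\|_F^2+\lambda^2\|S\|_F^2/4$. The terms $\|Z\|_F^2$ cancel, leaving
$$\langle Z_+,Z_-\rangle-\frac{\|S\|_F^2}{(\beta+1/\beta)^2}\le(1+\beta)\frac{(\operatorname{tr}Z)^2}{D}+E.\tag{8}$$

**The left side of (8).** All operators on this side are functions of $X$. A zero eigenvalue of $X$ contributes nothing. An eigenvalue $x>0$ contributes
$$\psi(rx)\,\psi(x/r)\left[1-\frac{\rho+2+\rho^{-1}}{\beta^2+2+\beta^{-2}}\right],\qquad\text{where }\rho=\frac{\psi(rx)}{\psi(x/r)}=\Big(\frac{r(r+x)}{1+rx}\Big)^\theta.$$
As $x$ grows from 0 to $\infty$, the ratio $\rho$ decreases from $\beta^2$ to 1, and it equals $\beta$ at $x=1$. Every contribution is therefore nonnegative. Each eigenvalue $x\ge1$ contributes at least
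$$c_0=(1+r)^{-2\theta}\left[1-\frac{\beta+2+\beta^{-1}}{\beta^2+2+\beta^{-2}}\right]>0.$$
So the left side of (8) is at least $c_0j$.

**The right side of (8).** For every $\ell\le d$ we have $\psi(s_\ell)\le\sqrt{j/\max(\ell,j)}$. Hence $\operatorname{tr}Z\le2\sqrt{jd}$ and
$$\|Z\|_\gamma^2\le j\Big(\sum_{\ell\le d}\max(\ell,j)^{-1/(2-\theta)}\Big)^{2-\theta}\le Cj\Lambda_j.$$
For the last step, the sum is at most $\frac{2-\theta}{1-\theta}\,d^{(1-\theta)/(2-\theta)}$ when $\theta<1$, and at most $1+\log(d/j)$ when $\theta=1$.

Apply Proposition 5 with $\eta=\sqrt2\varepsilon$ to the triples $(P,Q,R)=(X^g,Y_g,Z^g)$ and $(X/r,Y'_g/r,Z_+)$. Since $\|Z_+\|_\gamma\le\beta\|Z\|_\gamma$ and $d^{1-\theta}\le\Lambda_j$,
$$E\le C\varepsilon^\theta\sqrt{j\Lambda_j}+2\varepsilon^{2\theta}\Lambda_j.$$

**Conclusion.** Divide (8) by $j$ and put $\xi=\varepsilon^{2\theta}\Lambda_j/j$. We get
$$c_0\le4(1+\beta)\,\frac dD+C\sqrt\xi+2\xi.$$
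If $d\le c_0D/(8(1+\beta))$, then $\xi$ is bounded below by a positive constant. This is (7). ∎

## D Proof of Theorem 3

**Part (a).** For independent states $w,w'$, condition 2 gives
$$\|X\|_F^2=\tfrac12\mathbb E\|f(w)-f(w')\|^2\ge\tfrac14.\tag{9}$$
Apply Proposition 4 with $\psi(x)=x$. By (5), (6) and (9),
$$E\le2\sqrt2\,\varepsilon\|X\|_F+2\varepsilon^2\le14\varepsilon\|X\|_F^2.$$
Proposition 3 and $(\operatorname{tr}X)^2\le d\|X\|_F^2$ now give
$$2\le(r+1/r)\big(\lambda+(1-\lambda)d/D\big)+14\varepsilon.$$
Dividing by $r+1/r\ge2$ proves (a).

For the other two parts we bound the information carried by a noisy code.

**Proposition 6.** *Under the hypotheses of Theorem 2, $z=f(w)+\sigma N$ satisfies*
$$I(w;z)\le\begin{cases}C\,d^{1-\theta}(\varepsilon/\sigma)^{2\theta}&\text{if }r>\beta,\\ C\,(\varepsilon/\sigma)^2\log^2(e+d\sigma^2/\varepsilon^2)&\text{if }r=\beta.\end{cases}$$

*Proof.* Let $\kappa=C\varepsilon^2/(d\sigma^2)$, with $C\ge1$ from Theorem 2. Since $h$ decreases on $(0,1]$, (3) gives
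$$I(w;z)\le\frac d2\int_0^1\log(1+\kappa h(u))\,du.$$
If $\theta<1$, substitute $u=\kappa^\theta v$. The integral is at most $\kappa^\theta\int_0^\infty\log(1+v^{-1/\theta})\,dv\le C\kappa^\theta$.

Now let $\theta=1$. If $\kappa\ge1$, the integral is at most $\kappa\int_0^1\log(1+h)\le C\kappa$. If $\kappa<1$, the range $u\ge\kappa$ contributes at most $\kappa\int_\kappa^1h\le\kappa\log^2(e/\kappa)$. On the remaining range, substitute $u=\kappa v$ and use $\log(1+ab)\le\log a+b$ for $a\ge1$, $b\ge0$. This range contributes at most
$$\kappa\int_0^1\Big(\log\frac1v+\log\frac{e}{\kappa v}\Big)dv=\kappa\Big(3+\log\frac1\kappa\Big).$$
In both cases the integral is at most $C\kappa\log^2(e+1/\kappa)$. ∎

**Parts (b) and (c).** We may assume $d\le cD$. Take $\sigma^2=1/(16\log n)$. By condition 2 and a union bound, nearest-neighbour decoding fails with probability at most
$$n\,e^{-1/(8\sigma^2)}=1/n\le1/4.\tag{10}$$
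So (4) applies.

If $r>\beta$, Proposition 6 gives $\log n\le Cd^{1-\theta}\varepsilon^{2\theta}(\log n)^\theta$. Thus $d\ge c\,\varepsilon^{-2\theta/(1-\theta)}\log n$, and $2\theta/(1-\theta)=2\log\beta/\log(r/\beta)$.

If $r=\beta$, it gives $\log\big(e+d/(16\varepsilon^2\log n)\big)\ge c_1/\varepsilon$ for a constant $c_1>0$. For small enough $\varepsilon$,
$$d\ge16\varepsilon^2(e^{c_1/\varepsilon}-e)\log n\ge e^{c_1/(2\varepsilon)}\log n.\qquad∎$$

## E Proofs for Section 5

### E.1 Theorem 4

The action is transitive, so $H$ has no nonzero fixed vector, and Assumption 1 holds with $D=(q-1)/2$. Every nontrivial irreducible representation occurs in the regular representation. The average of the generators therefore has norm at most $2\sqrt p/(p+1)$ in every orthogonal representation without fixed vectors. This gives Assumption 2 with $\beta=\sqrt p$, and Theorem 3 yields the lower bounds.

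The group acts faithfully on the $q+1$ points of the projective line. Let $A_g$, $g\in G$, be the permutation matrices of this action, and put $f(w)=A_w(0,1,\dots,q)^\top$. This encoder is exactly equivariant, injective and integer-valued, so $d^*(r,\varepsilon)\le q+1$. The other upper bounds come from Theorem 1 with $b=p$. ∎

### E.2 Theorem 5

**Upper bounds.** Cases (i) and (ii) follow from Theorem 1. In case (iii), let $\mathcal T$ be the submonoid generated by $x$ and $y$ in $\Gamma=\langle x,y\mid y^2\rangle$. Let $|v|$ count the letters $x$ in $v$, and let $*$ be multiplication. Then $N_t=2^{t+1}$, so the three properties used in Appendix B hold with $b=2$.

**Lower bound in case (i).** Fix $\beta\in(r,\sqrt{k-1})$. A traceless operator on $H$, extended by zero on constants, is orthogonal to the identity and to the all-ones matrix. By Appendix A, with probability tending to 1, $\Phi$ has norm at most $2/(\beta+1/\beta)<1$ on traceless operators. Then only scalar operators commute with $G$, so $H$ is irreducible. Assumptions 1 and 2 hold with $D=n-1$, and Theorem 3(a) applies.

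**Lower bound in cases (ii) and (iii).** In case (iii), keep only the actions $x$ and $xy$, and define $\Phi$ from these two. In the group algebra of $\Gamma$,
$$\Big(\frac{x+xy}{2}\Big)^t=x\,\Big(\frac{x+yxy}{2}\Big)^{t-1}\,\frac{1+y}{2},$$
and $x,yxy$ freely generate a free subgroup. In both cases, then, the limiting norm of $\Phi^t$ on traceless operators is at most $2(t+1)b^{-t/2}$. Since $r<\sqrt b$, we can fix $t$ so that this norm is at most $r^{-t}/2$ with probability tending to 1.

Consider an $(r,\varepsilon)$-model. For a word $v$ of length $t$, the product $A_v$ has norm at most $r^t$. By telescoping, it predicts $f(vw)$ with error at most $tr^t\varepsilon$. Apply (5) to $A_v$, which does not require reversibility, and pair with $X^v$:
$$\|X\|_F^2\le r^t\langle X,X^v\rangle+\sqrt2\,tr^t\varepsilon\|X\|_F.$$
Average over $v$, split $X$ into its scalar and traceless parts, and use (9). This gives
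$$r^{-t}\le\tfrac12r^{-t}+\frac{d}{n-1}+2\sqrt2\,t\varepsilon.$$
For a small constant $\varepsilon$ we conclude that $d\ge r^{-t}(n-1)/4$. ∎

### E.3 Proposition 1

An action loss of at most $\mathcal L$ implies (1) with $\varepsilon^2=k\mathcal L$. Proposition 6 and (4) give $\log n\le Cd^{1-\theta}(\mathcal L/\sigma^2)^\theta$. Since $(1-\theta)/\theta=2/\alpha$, this is the lower bound.

For the upper bound, apply Theorem 1 with $\varepsilon=(C\log n/d)^{1/\alpha}\le1$, and pad with zeros to dimension $d$. Multiply the encoder by $4\sigma\sqrt{\log n}$. By (10) decoding succeeds with probability at least $3/4$, and the loss is at most $16\sigma^2\varepsilon^2\log n$. ∎

### E.4 Proposition 2

Let $\Pi$ be the orthogonal projection onto the range of $F$. The centred coordinates of $B_vf$ lie in this range, so the mean squared error for $v$ is at least
$$\|(I-\Pi)U_vF\|_F^2=\operatorname{tr}X^2-\langle\Pi,(X^2)^v\rangle.$$
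The average of the last term over $v$ is $\langle\Pi,\Phi^tX^2\rangle$. By Proposition 3, together with $\operatorname{tr}\Pi\le d$ and $\|X^2\|_F\le\operatorname{tr}X^2$, it is at most $(\lambda^t\sqrt d+d/D)\operatorname{tr}X^2$. Finally, $\operatorname{tr}X^2=\mathbb E_w\|f(w)-\mathbb Ef\|^2$. ∎
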